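# The Exponential Price of Learning Linear Quadratic Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the regret of adaptive LQG control must be exponential in the dimension, and with what exponent. The plant is a network of $d$ identical, possibly partially observed systems, coupled by an unknown $d\times d$ matrix of norm at most one. No stabilizing controller is supplied. We show that, for a time proportional to $d$, no adaptive policy achieves a better growth rate than the best linear controller that does not learn. Apart from a boundary case, polynomial regret is therefore possible exactly when one linear controller stabilizes the whole uncertainty set. When the coupling acts through one channel without extra delay, the minimax regret is $\max(1,\rho)^{2d}e^{o(d)}$, up to an additive term $\mathrm{poly}(d,\log T)\sqrt T$. Here $\rho$ is an explicit function of the modes that become uncontrollable or unobservable at parameter values *outside* the uncertainty set. The proof rests on a conservation law for volumes, which also gives a nonasymptotic lower bound around every state feedback system.

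## 1 Introduction

A controller that learns must first keep the plant from diverging, and must then tune its gains. The cost of tuning has been studied in detail. Ziemann and Sandberg (2022) bound it below by a multiple of $\sqrt T$ on shrinking neighborhoods of a plant, and show that the multiple grows as controllability or observability deteriorates.

The first cost is invisible on a shrinking neighborhood, and most upper bounds avoid it by giving the learner a stabilizing controller. Yet it can be exponential in the dimension (Chen and Hazan, 2021), and it then dominates at every practical horizon. We ask which uncertainty sets force this cost and which system-theoretic quantity determines its size.

### 1.1 Problem Formulation

Consider
$$X_{t+1}=A(\theta)X_t+B(\theta)U_t+W_t,\qquad Y_t=C(\theta)X_t+V_t,$$
where $X_0,W_t,V_t$ are independent standard Gaussian vectors. We treat this partially observed (PO) case together with state feedback (SF), where $C=I$ and $V_t=0$. A policy $\pi$ chooses $U_t$ from $Y_0,\dots,Y_t$ and private randomness. Its cost is
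$$\mathsf V_T^\pi(\theta)=\mathbf E\Big[\sum_{t<T}\big(\|X_t\|^2+\|U_t\|^2\big)+X_T^\top P(\theta)X_T\Big],$$
where $P(\theta)$ is the stabilizing solution of the control Riccati equation. Its regret is $\mathsf R_T^\pi=\mathsf V_T^\pi-\mathsf V_T^\star$, where $\mathsf V_T^\star(\theta)=\inf_\pi \mathsf V_T^\pi(\theta)$.

To let the dimension grow, we use the usual model of a network of identical systems (Fax and Murray, 2004). An *agent* is a fixed triple $(A(\delta),B(\delta),C(\delta))$ of real matrix polynomials. For $M(\delta)=\sum_jM_j\delta^j$ and $\Delta\in\mathbb R^{d\times d}$, write $M(\Delta)=\sum_jM_j\otimes\Delta^j$. The *network* is the plant $(A(\Delta),B(\Delta),C(\Delta))$ with unknown parameter $\theta=\Delta$. We study
$$\mathsf R^\star(d,T)=\inf_\pi\sup_{\|\Delta\|\le1}\mathsf R_T^\pi(\Delta).$$
For example, the agent $(\gamma\delta,1,1)$ gives all fully actuated plants with $\|A\|\le\gamma$.

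We use the following assumptions.

- **A1.** The agent is stabilizable and detectable for every complex $|\delta|\le1$.
- **A2.** There is one coupling channel:
$$\begin{bmatrix}A(\delta)&B(\delta)\\C(\delta)&0\end{bmatrix}=\begin{bmatrix}A_0&B_0\\C_0&0\end{bmatrix}+\delta\begin{bmatrix}E\\H\end{bmatrix}\begin{bmatrix}F&J\end{bmatrix},$$
with a nonzero column, a nonzero row, and $(A_0,B_0,C_0)$ minimal. In particular, $H=0$ or $J=0$.
- **A3.** The coupling has no extra delay: $\operatorname{tr}A(\delta)$ or $C(\delta)B(\delta)$ is nonconstant.

A1 is needed for all the networks to be stabilizable, since every such $\delta$ is an eigenvalue of a real contraction. A2 and A3 are used only for the exact exponent. Given A2, assumption A3 holds generically.

### 1.2 Contribution

Apply a real linear controller $u_t=\sum_{s\le t}K_{ts}y_s$ to one noise-free agent, and write $x_\tau=\Phi_\tau^K(\delta)x_0$. The best growth rate that such controllers guarantee is
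$$\rho_{\rm lin}=\inf_{\tau\ge1}\ \inf_K\ \max_{\delta\in\mathbb C,\,|\delta|\le1}\|\Phi^K_\tau(\delta)\|^{1/\tau}.$$

**The threshold (Theorem 5.1).** Under A1 alone, regret is polynomial if $\rho_{\rm lin}<1$ and exponential in $d$ if $\rho_{\rm lin}>1$. So, except possibly when $\rho_{\rm lin}=1$, the customary assumption of a known stabilizing controller is necessary for polynomial regret.

**The exponent (Theorem 5.2).** Under A1–A3, for $d\le T\le e^{o(d)}$,
$$\lim_{d\to\infty}\frac{\log(1+\mathsf R^\star(d,T))}{2d}=\log\max(1,\rho_{\rm hid}).$$
Here $\rho_{\rm hid}$ is the largest value of $|z_1\cdots z_m/\delta|^{1/m}$, where $|\delta|>1$ and $z_1,\dots,z_m$ are uncontrollable or unobservable modes of the agent at $\delta$. There is a corresponding term for $\delta=\infty$; see Definition 5.1.

**Arbitrary plants (Theorem 4.1).** For every pair $(A,B)$, with no network structure, we bound the regret on a ball of fixed radius from below in terms of the singular values of the Hautus matrix $[A-zI\ \ B]$.

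We do not optimize the polynomial multiplying $\sqrt T$. We also do not determine the exponent without A2–A3, or for several independent unknown matrices.

### 1.3 Related Work

Simchowitz and Foster (2020) and Ziemann and Sandberg (2022) prove local lower bounds of order $\sqrt T$. Liu (2026) classifies the rates in $T$ on a fixed model family, without a supplied stabilizer and with constants depending on the family. Tsiamis et al. (2022) obtain exponential bounds from a growing controllability index, and Zeng et al. (2023) from nearby plants that are hard to stabilize together. In our networks the Riccati solutions are bounded uniformly in $d$. Ho (2026) solves a scalar adversarial problem exactly. Comparing adaptive with robust control through complexity was advocated by Zames (1998).

The closest work is Chen and Hazan (2021). Following Braverman et al. (2020), they treat each time step as a matrix–vector query, and we use the same viewpoint. Their randomized lower bound uses a Gaussian state matrix of large norm over $d/8$ steps. It does not locate the threshold or the exponent.

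| Paper | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Ziemann and Sandberg | SF and PO, shrinking ball | | $\Omega(\sqrt T)$ |
| Chen and Hazan | SF, system size $\mathcal L$ | $2^{O(\mathcal L\log\mathcal L)}+\tilde O(\mathrm{poly}\cdot\sqrt T)$ | $2^{\Omega(\mathcal L)}$ |
| Theorem 5.1 | SF and PO, A1 | $O(dT)$ if $\rho_{\rm lin}<1$ | $e^{\Omega(d)}$ if $\rho_{\rm lin}>1$ |
| Theorem 5.2 | SF and PO, A1–A3, $\rho_{\rm hid}>1$ | $\rho_{\rm hid}^{2d+o(d)}+\tilde O(\mathrm{poly}\cdot\sqrt T)$ | $\rho_{\rm hid}^{2d-o(d)}$ |

Theorem 5.1 is related to reductions of adaptive query algorithms to Krylov methods (Chewi et al., 2023; Dereziński et al., 2026; Chen et al., 2026). Our reduction must also preserve causality and partial observation.

The upper bound draws on periodic compensation (Khargonekar et al., 1985), the use of similarity in spectral interpolation (Bercovici et al., 1991), small-ball identification (Simchowitz et al., 2018) and certainty equivalence (Mania et al., 2019). It uses a restart monitor, as does Liu (2026).

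### 1.4 Notation

Matrix norms are operator norms unless marked $F$. Constants in $\lesssim$ depend only on the agent and on fixed rates. A network signal is a list of vectors in $\mathbb R^d$, called its *components*. We identify signals with power series in the delay $\lambda$, and FIR means finite impulse response. The volume spanned by $x_1,\dots,x_j\in\mathbb C^d$ is $|x_1\wedge\dots\wedge x_j|$. The *hidden modes* of a realization are the eigenvalues, with multiplicity, that are removed in passing to a minimal realization.

Let $\mathcal A$ be the algebra of real power series in $(\lambda,\delta)$ with absolutely summable coefficients. We use two classical facts.

- *Wiener's lemma.* Finitely many elements of $\mathcal A$ with no common zero on the closed unit bidisc generate the unit ideal.
- *Von Neumann's inequality.* For a matrix polynomial $M$ and $\|\Delta\|\le1$, we have $\|M(\Delta)\|\le\max_{|\delta|\le1}\|M(\delta)\|$.

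## 2 Riccati, Regret and a Reduction to Queries

**Regret representation.** Let $K$ be the optimal state feedback gain and $\hat X_t$ the conditional mean of $X_t$. Completing squares gives
$$\mathsf R_T^\pi=\sum_{t<T}\mathbf E\,(U_t-K\hat X_t)^\top(B^\top PB+I)(U_t-K\hat X_t).\tag{2.1}$$
Regret is thus nondecreasing in $T$. Since $P\succeq I$, for $\tau\le T$ we have
$$\mathsf R_T^\pi\ge\mathbf E\sum_{t<\tau}\big(\|X_t\|^2+\|U_t\|^2\big)+\mathbf E\|X_\tau\|^2-\mathsf V_\tau^\star.\tag{2.2}$$

Let $\bar X_t$ be the estimate of the stationary Kalman filter of the true network, started at zero. Under SF, $\bar X_t=X_t$. Let $\omega$ be the largest norm among $X_0$ and $W_t,V_t$, $t\le T$. The next lemma, proved in Appendix B.1, says that known networks are uniformly easy to control.

**Lemma 2.1.** *Under A1, the following hold uniformly in $d$ and $\|\Delta\|\le1$.*

*(a) $\mathsf V_T^\star\lesssim dT$ and $\mathsf R_T^\pi\lesssim d+\mathbf E\sum_{t<T}\|U_t-K\bar X_t\|^2$.*

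*(b) $\|X_t-\bar X_t\|\lesssim\omega$ and $\|X_t\|\lesssim\omega+\max_{s<t}\|(Y_s,U_s)\|$.*

*(c) There is $\varepsilon_0>0$ such that, if $\|\hat\Delta\|\le1$ and $\varepsilon=\|\hat\Delta-\Delta\|\le\varepsilon_0$, the stationary LQG controller for $\hat\Delta$ is uniformly exponentially stabilizing. If it starts at time $s$ with zero internal state, then*
$$\sum_{s\le t<T}\|U_t-K\bar X_t\|^2\lesssim\|X_s\|^2+(1+\varepsilon^2T)\omega^2.$$

**Lemma 2.2.** *For every $\rho>\rho_{\rm lin}$ there is a periodic linear controller with the following property. If it is started at time $s$ on any network with $\|\Delta\|\le1$, and a signal $U'$ is added to its output, then*
$$\|(X_t,Y_t,U_t)\|\lesssim\rho^{t-s}\|X_s\|+\sum_{j=s}^t\rho^{t-j}\|(W_j,V_j,U_j')\|.\tag{2.3}$$

*Proof.* Choose $\tau$ and $K$ with $\max_{|\delta|\le1}\|\Phi_\tau^K(\delta)\|\le\rho^\tau$. Let every agent run $K$, restarting it every $\tau$ steps. By von Neumann's inequality, the map over one period has norm at most $\rho^\tau$, and all maps within a period are uniformly bounded. ∎

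**Queries.** Our lower bounds use a Haar distributed orthogonal matrix $O$. Let $\mathcal F_0$ contain all randomness other than $O$. A *query* is a vector $x$ determined by $\mathcal F_0$ and the earlier answers. Its *answer* is $Ox$.

Orthonormalize successive queries to $v_1,v_2,\dots$. Put $o_j=Ov_j$ and $\mathcal F_j=\mathcal F_0\vee\sigma(o_1,\dots,o_j)$. Given $\mathcal F_{j-1}$, the matrix $O$ is a uniformly random isometry from $\{v_i:i<j\}^\perp$ onto $\{o_i:i<j\}^\perp$. Hence, for every policy, the $o_j$ are distributed as the columns of a Haar matrix independent of $\mathcal F_0$.

If the $j$th query $x_j$ has distance $\ell_j>0$ from the span of the earlier ones, then
$$Ox_j=\ell_j(o_j+a_j),\tag{2.4}$$
where $a_j$ is *predictable*, that is, $\mathcal F_{j-1}$-measurable.

## 3 Adaptive Experiments and Volume

The learner controls only the predictable part of (2.4). The two lemmas of this section show that this freedom cannot be used to shrink volume.

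**Lemma 3.1.** *Let $\xi\in\mathbb R^d$ be $\mathcal F_0$-measurable and let $a_j\in\mathbb R^d$ be predictable. For $p\ge1$,*
$$\mathbf E\big|\det[\xi,o_1+a_1,\dots,o_{d-1}+a_{d-1}]\big|^p\ge\mathbf E|\langle\xi,o_d\rangle|^p.$$

*Proof.* Let $D_j$ be the determinant in which only $a_1,\dots,a_j$ have been added. Replace $o_j$ by $-o_j$, keeping the other $o_i$. This preserves the joint law, changes the sign of $D_{j-1}$, and fixes $D_j-D_{j-1}$. By convexity, $\mathbf E|D_j|^p\ge\mathbf E|D_{j-1}|^p$. Finally, $|D_0|=|\langle\xi,o_d\rangle|$. ∎

To handle several modes at once we need a version that holds with high probability. It is proved in Appendix C.

**Lemma 3.2.** *Fix $m$, and put $k=\lceil d^{2/3}\rceil$ and $s=d-2k$. Let $\Xi\in\bigwedge^m\mathbb C^d$ be $\mathcal F_0$-measurable and let $a_j\in\mathbb C^d$ be predictable. With probability $1-o(1)$,*
$$|\Xi\wedge(o_1+a_1)\wedge\dots\wedge(o_s+a_s)|\ge e^{-o(d)}|\Xi|.$$
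*The error terms depend only on $m$ and $d$.*

We also record that
$$\text{distinct minors of }O\text{ are orthogonal in }L^2,\text{ and a }j\times j\text{ minor has second moment }\tbinom dj^{-1}.\tag{3.1}$$
The first claim follows by changing the sign of a row or column. The second follows from permutation symmetry and the Cauchy–Binet formula.

## 4 Lower Bounds for State Feedback Systems

**Theorem 4.1.** *Let $(A,B)$ be any pair with state dimension $d\ge2$. Fix $\varepsilon>0$ and any SF policy.*

*(i) We have $\displaystyle\sup_{\|A'-A\|\le\varepsilon}\mathbf E_{A',B}\|X_{d-1}\|^2\ge\varepsilon^{2(d-1)}$.*

*(ii) Let $z\in\mathbb R$, and suppose the singular values $\sigma_1\le\dots\le\sigma_d$ of $[A-zI\ \ B]$ are at least $\varepsilon$. For $2\le k\le d$,*
$$\sup_{\|[A'-A\ \ B'-B]\|\le\varepsilon}\mathbf E_{A',B'}\|X_{k-1}\|^2\ge\frac1{2k^3}\prod_{i=2}^k\Big(\frac{\varepsilon|z|}{\sigma_i}\Big)^2.$$

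The proof is in Appendix A.1. If the ball consists of stabilizable plants, (2.2) turns these into regret bounds for all $T\ge d$, after subtracting $d\sup\operatorname{tr}P$.

Part (ii) locates a transition in the $d$-dimensional version of the scalar example of Ziemann and Sandberg.

**Corollary 4.1.** *Let $(A,B)=(aI_d,bI_d)$ with $|a|\ge1$. Consider the ball in (ii) with $\varepsilon<|b|$, and put $\rho=\varepsilon\sqrt{a^2+b^2}/|b|$. If $\rho<1$, the minimax regret is $O(dT)$. If $\rho>1$, it is at least $\rho^{2d-2}/(2d^3)-O(d^2)$ for all $T\ge d$.*

*Proof.* The matrices $B'$ have uniformly bounded inverses, so $P$ is uniformly bounded. The feedback $U_t=-(a/b)X_t$ gives a closed-loop matrix of norm at most $\rho$. For the lower bound, take $k=d$ and $z=a+b^2/a$, so that $\varepsilon|z|/\sigma_i=\rho$. ∎

## 5 Extension to Partially Observed Networks

All results of this section hold in both the PO and SF cases.

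### 5.1 Adaptive and Linear Growth Rates

**Theorem 5.1.** *Assume A1 and let $0<\rho<\rho_{\rm lin}$. There is $c>0$ such that, for all large $d$, every policy and every $1\le\tau\le cd$, the network with $\Delta=O$ satisfies*
$$\mathbf P\big(\|X_\tau\|\ge c\rho^\tau\big)\ge1-e^{-cd}.$$
*If $\rho_{\rm lin}>1$, then $\mathsf R^\star(d,T)\ge e^{\Omega(d)}$ for all $T\ge d$. If $\rho_{\rm lin}<1$, then $\mathsf R^\star(d,T)\lesssim dT$.*

The proof, in Appendix A.2, extracts a robust linear controller from a single typical trajectory of the adaptive policy.

### 5.2 Hidden Modes

Assume A2. Choose $K_0,L_0$ so that $A_0+B_0K_0$ and $A_0-L_0C_0$ are nilpotent, with $L_0=A_0$ under SF. Whatever the policy, each agent can compute
$$\hat x_{t+1}=A_0\hat x_t+B_0u_t+L_0e_t,\qquad e_t=y_t-C_0\hat x_t,\qquad\nu_t=u_t-K_0\hat x_t,\qquad\hat x_0=0.$$
Then $(e,\nu)$ is an FIR function of $(y,u)$. A policy is equivalently a causal rule for choosing $\nu$ from $e$.

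Let $q=Fx+Ju$ be the signal entering the coupling and $p$ the signal leaving it. By nilpotence, all signals are FIR functions of $p$, $\nu$ and the noise. In particular,
$$q=fp+G_u\nu+n_q,\qquad e=G_yp+n_e,\qquad p=\Delta q.\tag{5.1}$$
Here $f(\lambda)$ is a scalar polynomial, $G_u(\lambda)$ is a polynomial row and $G_y(\lambda)$ is a polynomial column. The terms $n_q,n_e$ are fixed FIR functions of $(X_0,W,V)$.

Minimality makes $G_u$ and $G_y$ nonzero. Let $g_u,g_y$ be the greatest common divisors of their entries, and put $g=g_ug_y$. Fix a polynomial column $\alpha$ with $\alpha^\top G_y=g_y$. Direct expansion gives
$$f=\lambda FE+O(\lambda^2),\qquad G_yG_u=\lambda(C_0EJ+HFB_0)+O(\lambda^2).$$
Thus $f(0)=g(0)=0$, and A3 says that $f'(0)\ne0$ or $g'(0)\neq0$.

**Lemma 5.1.** *For $\delta\ne0$, the nonzero hidden modes of the agent at $\delta$ are the reciprocals of the roots of $\gcd(1-\delta f,g)$.*

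*Proof.* Consider the agent and observer together, with input $\nu$ and output $e$. The state matrix $\mathbf A$ of this system is a rank-one perturbation of a nilpotent matrix, and $\det(I-\lambda\mathbf A)=1-\delta f$. Its transfer function is the rank-one matrix $\delta G_yG_u/(1-\delta f)$. The factor that cancels is therefore $\gcd(1-\delta f,g)$.

Up to state feedback, this system is the agent followed by a nilpotent system. Up to output injection, it is a nilpotent system followed by the agent. Its nonzero hidden modes are thus those of the agent. ∎

**Definition 5.1.** A complex polynomial $h=\sum_{i\le m}h_i\lambda^i$ of degree $m\ge1$ is an *obstruction* if, for some $|w|<1$ and polynomials $k_1,k_2$,
$$w-f=h\,(1+\lambda k_1),\qquad g=\lambda hk_2.\tag{5.2}$$
Let $\rho_{\rm hid}$ be the largest value of $|h_m|^{1/m}$ over the finitely many obstructions, or zero if there are none.

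Under A3 there are two kinds of obstruction.

- For $w=1/\delta\ne0$, we have $h=w\prod_{i\le m}(1-z_i\lambda)$, where the $z_i$ are hidden modes at $\delta$. The value is $|z_1\cdots z_m/\delta|^{1/m}$.
- For $w=0$, obstructions exist exactly when $C(\delta)B(\delta)$ is constant. The values are $|FE\,z_1\cdots z_{m-1}|^{1/m}$, where the $1/z_i$ are nonzero roots of $\gcd(f,g)$.

The next proposition, proved in Appendix B.2, shows that nothing else prevents robust stabilization.

**Proposition 5.1.** *Under A1–A3 there is $\rho_0<1$ such that $\rho_{\rm lin}\le\max(\rho_0,\rho_{\rm hid})$.*

### 5.3 The Exact Exponent

**Theorem 5.2.** *Assume A1–A3 and put $\rho_+=\max(1,\rho_{\rm hid})$. As $d\to\infty$, uniformly in $T\ge d$,*
$$\rho_+^{2d}e^{-o(d)}\le1+\mathsf R^\star(d,T)\le\rho_+^{2d}e^{o(d)}+\mathrm{poly}(d,\log T)\sqrt T.$$
*If $\rho_{\rm hid}<1$, the first term on the right can be omitted. Moreover, $\rho_+=\max(1,\rho_{\rm lin})$.*

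The two bounds are proved in Appendices A.3 and B.3. We note some consequences.

- **Unknown state matrix.** For $B=C=I$ and $\|A\|\le\gamma$, we have $\rho_{\rm hid}=\gamma$. The transition is at $\gamma=1$, and beyond it the price is $\gamma^{2d+o(d)}$. This is the model of Chen and Hazan's randomized lower bound.

- **Unknown actuator or sensor coupling.** Take a minimal single-input agent with $CB\ne0$, and replace $B$ by $(1+\beta\delta)B$, where $0<\beta<1$. Every eigenvalue $z_i$ of $A$ is hidden at $\delta=-1/\beta$. Regret is exponential exactly when $\sum_i\log\max(1,|z_i|)>\log(1/\beta)$. The same holds for a single output replaced by $(1+\beta\delta)C$. This condition is familiar from quantized and rate-limited control (Fu and Xie, 2005; Nair and Evans, 2004).

- **Time variation matters.** Under SF, take $A=\operatorname{diag}(2,-2)$ and $B(\delta)=(1-\delta/3,\,1-\delta/4)^\top$. Then $\rho_{\rm hid}=2/3$, so regret is polynomial. A time-invariant robust stabilizer of the agent would make the closed-loop map from $p$ to $q$ a self-map $\psi$ of the disc, with $\psi(0)=0$, $\psi(\tfrac12)=\tfrac13$ and $\psi(-\tfrac12)=\tfrac14$. The Schwarz–Pick lemma for $\psi/\lambda$ would give $7/8\le4/5$. So the threshold is not the $H_\infty$ threshold.

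## A Proofs of the Lower Bounds

### A.1 Proof of Theorem 4.1

(i) Take $A'=A+\varepsilon O$, with queries $X_0,\dots,X_{d-2}$. Let $\ell_t$ be the distance of $X_t$ from the span of the earlier states. The noise makes it positive almost surely. By (2.4), $X_{t+1}=\varepsilon\ell_t(o_{t+1}+a_{t+1})$ for some predictable $a_{t+1}$. Since $|\det[X_0,\dots,X_{d-1}]|=\prod_t\ell_t$,
$$\|X_{d-1}\|\ge\ell_{d-1}=\varepsilon^{d-1}\big|\det[X_0,o_1+a_1,\dots,o_{d-1}+a_{d-1}]\big|.$$
Apply Lemma 3.1 with $p=2$.

(ii) Choose $S_1,S_2$ with $k$ orthonormal columns such that $S_1^\top[A-zI\ \ B]=\Sigma S_2^\top$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Perturb $[A\ \ B]$ by $\varepsilon S_1OS_2^\top$, with $O$ Haar of size $k$. Put $x_t=S_1^\top X_t$, $q_t=S_2^\top(X_t,U_t)$ and $M=\Sigma+\varepsilon O$. Then
$$x_{t+1}=zx_t+Mq_t+S_1^\top W_t.$$

Orthonormalize the queries $q_0,\dots,q_{k-2}$ to $v_1,\dots,v_{k-1}$, choosing any predictable new direction when a query is dependent. Modulo the span of the $Mv_j$, the vector $x_{k-1}$ equals an $\mathcal F_0$-measurable isotropic Gaussian vector of variance at least $z^{2(k-1)}$. Also $Mv_j=\varepsilon(o_j+\Sigma v_j/\varepsilon)$. Lemma 3.1 with $p=1$ and Cauchy–Schwarz give
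$$\tfrac12(\varepsilon|z|)^{2(k-1)}\le\big(\mathbf E|\det[x_{k-1},Mv_1,\dots,Mv_{k-1}]|\big)^2\le\mathbf E\|x_{k-1}\|^2\ \mathbf E\|\operatorname{adj}M\|_F^2.$$

Expand an entry of $\operatorname{adj}M$ in minors of $O$. Each coefficient is at most $\sigma_2\cdots\sigma_k$ in modulus, and at most $\binom{k-1}j$ minors of size $j$ occur. Since $\sum_{j<k}\binom{k-1}j/\binom kj\le k$, (3.1) gives $\mathbf E\|\operatorname{adj}M\|_F^2\le k^3(\sigma_2\cdots\sigma_k)^2$. ∎

### A.2 Proof of Theorem 5.1

Fix $\eta\in(0,1/2)$.

**A nearly orthonormal list.** Follow the trajectory up to time $\tau$, and list unit vectors $b_1,\dots,b_M$ of three kinds as they arise.

1. The normalized components of $X_0,W_t,V_t$.
2. The vectors $o_j=Ov_j$ needed to evaluate $A(O)X_t$, $B(O)U_t$ and $C(O)X_t$.
3. For each component of $U_t$, its normalized part orthogonal to the span $\mathcal S$ of all preceding input and output components.

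When a query or input brings no new direction, list an independent uniform unit vector and count it as noise. Then $M\lesssim\tau$. Every component and every query lies in the span of the list built so far.

A vector of the first or second kind is, given the past, uniform on a sphere of codimension at most $M$.

For the third kind, condition on the outputs so far and on the private randomness. Let $R$ be an orthogonal map fixing $\mathcal S$ pointwise. By Bayes' formula, the conditional law is invariant under replacing $O$ by $ROR^\top$ and applying $R$ to all noise components. This applies $R$ to the earlier list and preserves its Gram matrix. Averaging over $R$, we may treat the new vector as uniform on the unit sphere of $\mathcal S^\perp$ when computing its inner products with the earlier list.

Fix a unit vector $a\in\mathbb R^M$ and put $S_j=\sum_{i\le j}a_ib_i$. In all three cases, given the Gram matrix of $b_1,\dots,b_{j-1}$, the variable $\langle b_j,S_{j-1}\rangle$ is centered and subgaussian, with variance proxy $\|S_{j-1}\|^2/(d-M)$. Moreover,
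$$\|S_j\|^2=\|S_{j-1}\|^2+a_j^2+2a_j\langle b_j,S_{j-1}\rangle.$$
Stop when $\|S_j\|^2$ first exceeds $2$. For $M\le d/2$, Azuma's inequality gives $|\|S_M\|^2-1|\le\eta/2$ outside an event of probability $2e^{-c'\eta^2d}$. Now take a union bound over a $1/4$-net of size $9^M$. If $\tau\le cd$ with $c$ small, then with probability at least $1-e^{-cd}$ the Gram matrix is at least $(1-\eta)I$ and each component of $X_0$ has norm at least one. Fix such a trajectory.

**A linear controller.** For complex $\delta$ with $|\delta|^2\le1-2\eta$ and a complex unit vector $x_0$, define a linear functional $\Psi$ on the span of the list, recursively:

- $\Psi$ maps the components of $X_0$ to the coordinates of $x_0$;
- $\Psi(o_j)=\delta\Psi(v_j)$;
- $\Psi$ vanishes on all other listed vectors.

Then $\Psi(Ox)=\delta\Psi(x)$ for every query $x$. So $\Psi$ maps the network trajectory to a noise-free trajectory of the agent at $\delta$, started from $x_0$.

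Each input component is a real combination of preceding input and output components, plus a vector killed by $\Psi$. The coefficients do not depend on $\delta$ or $x_0$. All these agent trajectories therefore come from one causal linear controller $K$, and $\Psi(X_\tau)=\Phi_\tau^K(\delta)x_0$.

The Gram bound and Bessel's inequality for the $v_j$ give
$$(1-\eta)\|\Psi\|^2\le\sum_i|\Psi(b_i)|^2\le1+|\delta|^2\|\Psi\|^2.$$
Hence $\|\Psi\|^2\le1/\eta$. If the agent has degree $D$ in $\delta$, then $\Phi^K_\tau$ has degree at most $2D\tau$. By the maximum principle,
$$\rho_{\rm lin}^\tau\le\max_{|\delta|\le1}\|\Phi_\tau^K(\delta)\|\le(1-2\eta)^{-D\tau}\eta^{-1/2}\|X_\tau\|.$$
Choose $\eta$ with $(1-2\eta)^D\rho_{\rm lin}\ge\rho$. The regret statements follow from (2.2) and Lemmas 2.1 and 2.2. ∎

### A.3 Proof of the Lower Bound in Theorem 5.2

We may assume $\rho_{\rm hid}>1$. Take an obstruction $h$ attaining it, with $w,k_1,k_2$ as in (5.2). All roots of $h$ lie in the open unit disc. Otherwise we could remove a factor $1-z\lambda$ with $0<|z|\le1$. The quotient would be nonconstant, because $|w|<1<|h_m|$, and would be an obstruction of larger value.

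Take $\Delta=O$, $k=\lceil d^{2/3}\rceil$ and $\tau=d-2k-1$. All signal identities below hold up to time $\tau$.

**A bounded change of the noise.** Let $\xi_0,\dots,\xi_\tau$ be independent $\mathsf N(0,d^{-2}I_d)$ vectors, included in $\mathcal F_0$ and not shown to the learner. By A1 and Lemma 5.1, $g_y$ and $1-\delta f$ have no common zero on the closed bidisc. Choose $\beta_1,\beta_2\in\mathcal A$ with $\beta_1g_y+\beta_2(1-\delta f)=1$, and evaluate them at $\delta=O$. Put
$$p'=\beta_1O\xi,\qquad e'=(G_y/g_y)\beta_2O\xi.$$

We shift the noise in two steps.

1. Add $(L_0e'_t,e'_t)$ to $(W_t,V_t)$. Under SF, instead add $e'_t$ to $W_{t-1}$, with $W_{-1}=X_0$. This adds $e'$ to $n_e$ and an FIR function $n_q'$ of $e'$ to $n_q$.
2. Add $(E,H)(p'-On'_q)_t$ to $(W_t,V_t)$, and absorb this term into $p$.

The loop becomes
$$p=O(fp+G_u\nu+n_q)+p',\qquad e=G_yp+n_e+e'.$$
Put $\tilde p=g_yp+\beta_2O\xi$, $\tilde\nu=(G_u/g_u)\nu$ and $n=g_yn_q$. The Bézout identity gives
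$$\tilde p=O\tilde q,\qquad\tilde q=f\tilde p+g\tilde\nu+n+\xi,\qquad e=(G_y/g_y)\tilde p+n_e.\tag{A.1}$$
Since $f(0)=g(0)=0$, the vectors $\tilde q_0,\dots,\tilde q_\tau$ are successive queries. They are almost surely independent because of $\xi$.

Given $(O,\xi)$, the total shift is deterministic and has norm $\lesssim\|\xi\|$. Also $\mathbf P(\|\xi\|\le2)\ge3/4$. Applying Cauchy–Schwarz to the Gaussian likelihood ratio, every event $\mathcal E$ determined by $(Y,U)$ up to time $\tau$ satisfies
$$\mathbf P(\mathcal E)\lesssim\mathbf P_{\rm shifted}(\mathcal E)^{1/2}.\tag{A.2}$$
We work in the shifted experiment until the last step.

**A volume identity.** Divide the polynomial $-\sum_{t\le\tau}(n_t+\xi_t)\lambda^t$ by $h$, writing it as $hn'+\xi'$ with $\deg\xi'<m$. The roots of $h$ lie in the open disc, so long division is a stable recursion. Hence $\max_t\|n'_t\|\lesssim\max_t\|n_t+\xi_t\|$. Define
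$$r=(wO-I)\tilde q,\qquad Z=(1+\lambda k_1)\tilde p-\lambda k_2\tilde\nu+n',\qquad\Xi=\xi'_0\wedge\dots\wedge\xi'_{m-1}.$$
By (5.2) and (A.1), $r=hZ+\xi'$.

For $t\ge m$, the vector $r_t$ equals $h_mZ_{t-m}$ plus a combination of $Z_{t-m+1},\dots,Z_t$. For $t<m$, it equals $\xi_t'$ plus a combination of $Z_0,\dots,Z_t$. Eliminating from $t=\tau$ downward gives
$$|r_0\wedge\dots\wedge r_\tau\wedge Z_{\tau-m+1}\wedge\dots\wedge Z_\tau|=|h_m|^{\tau-m+1}\,|\Xi\wedge Z_0\wedge\dots\wedge Z_\tau|.\tag{A.3}$$

**Bounding the two sides.** Put $v=|\tilde q_0\wedge\dots\wedge\tilde q_\tau|>0$. The following estimates hold with probability $1-o(1)$, uniformly over policies.

For $t<m$, the vector $\xi'_t$ is $-\xi_t$ plus a term independent of $\xi_0,\dots,\xi_{m-1}$. Its distance from the span of its predecessors is at least the norm of the projection of $\xi_t$ onto an independent real subspace of codimension at most $2m$. Hence $|\Xi|\ge d^{-m}$.

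The vector $Z_t$ is $O\tilde q_t$ plus a predictable vector. By (2.4) and Lemma 3.2, the right side of (A.3) is at least $|h_m|^de^{-o(d)}v$.

By (3.1), $\mathbf E|\det(I-wO)|^2\le d+1$. Every singular value of $I-wO$ is at least $1-|w|$. Therefore
$$|r_0\wedge\dots\wedge r_\tau|\le|\det(I-wO)|\,(1-|w|)^{-2k}v\le e^{o(d)}v.$$
The left side of (A.3) is thus at most $e^{o(d)}v\max_t\|Z_t\|^m$. We conclude that $\max_t\|Z_t\|\ge\rho_{\rm hid}^de^{-o(d)}$.

Finally, $\tilde p=\alpha^\top(e-n_e)$. So $Z$ is an FIR function of $(Y,U)$, plus noise terms of norm $O(d)$. It follows that
$$\max_{t\le\tau}\|(Y_t,U_t)\|\ge\rho_{\rm hid}^de^{-o(d)}$$
with probability $1-o(1)$. By (A.2), the same holds in the original experiment. Since $\|Y_t\|\lesssim\|X_t\|+\|V_t\|$, (2.2) and Lemma 2.1(a) finish the proof. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 2.1

By A1, the maximal minors of $[I-\lambda A(\delta)\ \ -\lambda B(\delta)]$ have no common zero on the closed bidisc. Wiener's lemma and Cramer's rule give a right inverse over $\mathcal A$. Substituting $\Delta$ yields, from any initial state, a noise-free trajectory whose states and inputs are uniformly summable. Hence $\|P\|\lesssim1$. By duality, the stationary prediction covariance satisfies $\|S\|\lesssim1$.

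Since $P\succeq I+(A+BK)^\top P(A+BK)$, the matrix $A+BK$ is uniformly exponentially stable. The same holds for the error matrix $A_F$ of the stationary predictor. This proves (b) and $\mathsf V_T^\star\lesssim dT$.

Let $S_t\preceq S$ be the covariance of the time-varying predictor, and $\Pi_t$ its error transition matrix. The Riccati recursion gives $S-S_t=A_F^t(S-I)\Pi_t^\top$ and $\Pi_t\Pi_t^\top\preceq S_t$. The stationary predictor started at zero has error covariance at most $S$. By orthogonality,
$$\sum_t\mathbf E\|\hat X_t-\bar X_t\|^2\lesssim d\sum_t\|S-S_t\|\lesssim d.$$
With (2.1), this proves (a).

Along the segment from $\Delta$ to $\hat\Delta$, the derivatives of $P$ and $S$ solve Lyapunov equations in $A+BK$ and $A_F$. The controller matrices are therefore uniformly Lipschitz in $\Delta$, and uniform stability survives an error $\varepsilon\le\varepsilon_0$. The difference between the controller's estimate and $\bar X_t$ starts at norm $\lesssim\|X_s\|+\omega$. It obeys a stable recursion driven by $O(\varepsilon)$ times the closed-loop signals. Summing squares proves (c). ∎

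### B.2 Proof of Proposition 5.1

Let $\rho_0$ be the largest modulus of a hidden mode with $0<|\delta|\le1$, or zero if there is none. By Lemma 5.1 and A1, $\rho_0<1$. Fix $\rho>\max(\rho_0,\rho_{\rm hid})$.

**Normalization.** Divide all signals at time $t$ by $\rho^t$, which replaces $\lambda$ by $\lambda/\rho$. Factors of $g_u,g_y$ with roots outside the closed disc now have stable inverses, and we absorb these into the controller. So we may assume that all roots of $g$ lie in the closed disc.

By Bézout's identity, the controller can extract $g_yp$ from $e$, apply a causal operator $\mathcal Q$, and inject the result into $q$ through $g_u$. The map from $p$ to $q$ becomes
$$\mathcal T=f+g_u\mathcal Qg_y.$$
An $N$-periodic FIR operator is an $\mathbb R[\zeta]$-linear map of $\mathcal N=\mathbb R[\lambda]$, where $\zeta=\lambda^N$. In the basis $1,\dots,\lambda^{N-1}$ it is a polynomial matrix in $\zeta$. It suffices to find a causal such $\mathcal Q$ with
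$$\det(I-\delta\mathcal T(\zeta))\ne0\qquad(|\zeta|,|\delta|\le1).\tag{B.1}$$
Indeed, the rescaled response to $x_0$ is then bounded uniformly in $t$ and $\delta$, so $\rho_{\rm lin}\le\rho$.

Let $\mathcal W$ be the set of values of $f$ at the roots of $g$. It contains $0$, and it lies in the open disc because $\rho>\rho_0$. For $w\in\mathcal W$, let $m_w$ be the product of $|\lambda|^{-1}$ over the nonzero roots of $\gcd(w-f,g)$. We may assume that
$$|w|\,m_w<1\quad(w\in\mathcal W),\qquad0<|f'(0)|\,m_0<1.\tag{B.2}$$
The first condition follows from $\rho>\rho_{\rm hid}$. When $g'(0)=0$, so does the second, using A3. When $g'(0)\neq0$, add a real multiple of $g$ to $f$ to make $f'(0)$ small and nonzero. This only shifts $\mathcal Q$ by a constant, and changes neither $\mathcal W$ nor the $m_w$.

Let $r$ be the order of $g$ at $\lambda_0=0$. Let $\lambda_i$, $i\ge1$, be its other roots, with multiplicities $k_i$. Take $N$ to be a large prime, so that the numbers $\zeta_i=\lambda_i^N$ are distinct.

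**Choosing the characteristic polynomial.** For $w$ near $f(\lambda_i)$, put
$$\psi_i(\zeta,w)=\prod_\mu(1-\zeta/\mu^N),$$
where $\mu$ runs over the solutions of $f(\mu)=w$ near $\lambda_i$, with multiplicity. If $i\ge1$ and there are more than $k_i$ such solutions, use $\psi_i=(1-\zeta/\zeta_i)^{k_i}$ instead.

For $w_0\in\mathcal W$, put $\varphi_{w_0}=w^N\prod_{i:f(\lambda_i)=w_0}\psi_i$. This is a polynomial in $\zeta$ of bounded degree, with constant term $w^N$. Its coefficients are holomorphic in $w$ near $w_0$. By (B.2), they are $O(\gamma^N)$ on a fixed disc about $w_0$, for some $\gamma<1$.

Interpolate the coefficients of $\varphi_{w_0}-w^N$ to order $\deg g$ at each $w_0\in\mathcal W$. This gives a real polynomial $\varphi=w^N+\zeta\tilde\varphi(\zeta,w)$, where $\tilde\varphi$ has bounded degree and coefficients $O(\gamma^N)$. By construction,
$$\lambda^Ng\ \text{ divides }\ \varphi(\lambda^N,f(\lambda)).\tag{B.3}$$
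For large $N$ the absolute coefficients of $\tilde\varphi$ sum to less than one. Then $\delta^N\varphi(\zeta,1/\delta)$ has no zero on the closed bidisc.

Choose a real polynomial $\chi$ with $\chi(\lambda^N)\equiv f\pmod{g/\lambda^r}$. This is possible because the $\zeta_i$ are distinct and nonzero. Adding a small multiple of $\zeta^2(w-\chi(\zeta))$ to $\varphi$ preserves (B.3) and the absence of zeros. It also lets us assume that $f(\lambda_i)$ is a simple root of $\varphi(\zeta_i,\cdot)$ for every $i\ge1$.

**Realizing it.** The $\mathbb R[\zeta]$-module $\mathcal M=\mathbb R[\zeta,w]/(\varphi)$ is free with basis $1,\dots,w^{N-1}$. Multiplication by $w$ has characteristic polynomial $\varphi$. We construct an isomorphism $D:\mathcal M\to\mathcal N$ and set $\mathcal T=DwD^{-1}$, which gives (B.1). We first prescribe $D$ locally.

*Modulo $\zeta^2$.* Let $Dw^j=f^j$ for $j<N$. This map is invertible because $f'(0)\ne0$. Multiply it by a scalar $1+a\zeta$ to make its determinant a constant $D_*$ modulo $\zeta^2$. By (B.3), the range of $Dw-fD$ lies in $\lambda^{N+r}\mathcal N$.

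*Modulo $(\zeta-\zeta_i)^{k_i}$, $i\ge1$.* The module $\mathcal N$ splits into a rank-one summand belonging to the root $\lambda_i$ of $\lambda^N=\zeta_i$, and an invariant complement. On the summand $f$ acts as $\chi(\zeta)$. On the complement $g_u$ and $g_y$ are invertible.

By (B.3), $\chi(\zeta)$ is a root of $\varphi$ to this order, and it is simple. So $\mathcal M$ also splits into a rank-one summand, on which $w$ acts as $\chi(\zeta)$, and an invariant complement. Choose $D$ to respect the two splittings, and scale it on the summand to have determinant $D_*$. Make real choices at real roots and conjugate choices at conjugate roots.

Over a finite product of local rings, $SL_N$ is generated by elementary matrices, and these lift to $\mathbb R[\zeta]$. By the Chinese remainder theorem, a polynomial matrix $D$ with determinant $D_*$ meets all the prescriptions.

It remains to check $\mathcal Q=g_u^{-1}(\mathcal T-f)g_y^{-1}$, whose only possible poles are $0$ and the $\zeta_i$. The range of $\mathcal T-f$ lies in $\lambda^{N+r}\mathcal N$, so by periodicity it delays every signal by at least $r$ steps. Hence $\mathcal Q$ is causal and regular at $0$.

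Near $\zeta_i$, diagonalize multiplication by $\lambda$. The row and column of $\mathcal T-f$ belonging to $\lambda_i$ vanish to order $k_i$. This cancels the poles of $g_u^{-1}$ and $g_y^{-1}$, whose orders sum to $k_i$. Thus $\mathcal Q$ is a causal polynomial matrix. ∎

### B.3 Proof of the Upper Bound in Theorem 5.2

Fix $\rho\in(\rho_+,\rho_++1)$, or take $\rho=1$ if $\rho_{\rm hid}<1$. By Proposition 5.1, Lemma 2.2 applies with this rate. Put $L=\lceil40(1+\log\rho)(d+\log T)\rceil$. Throughout, $d$ is large and $\mathrm{poly}(L)$ denotes a fixed power of $L$.

**Identification.** The learner computes $\hat p=\alpha^\top e$ and $\hat q=f\hat p+g_yG_u\nu$. By (5.1), $\hat p-\Delta\hat q$ depends only on the noise, and $\|\hat p_t-\Delta\hat q_t\|\lesssim\omega$.

Condition on the noise, extended by zero after time $T$, and suppose $\omega\le b$. Suppose that at time $s$ the plant state, the controller state and the recent inputs and outputs have norm $\lesssim b$. Suppose also that the controller in use obeys (2.3) with some rate $\varrho\ge1$.

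Fix $a\ge b$ and $1\le k\le L$, and let $r$ be the order of $g$ at zero. For $d+k+r$ steps, add $a\varrho^{t-s}\eta_t$ to the input, where the $\eta_t$ are independent standard Gaussian vectors. Outside an event of probability $e^{-3L}$, all $\|\eta_t\|\le L$, and all signals have norm at most $L^3a\varrho^{t-s}$.

The probe $\eta_t$ first affects $\hat q$ at time $t+r$, through a fixed nonzero row. Given the earlier probes, $\hat q_{t+r}/(a\varrho^{t+r-s})$ is therefore Gaussian with covariance $\gtrsim I$. For a fixed unit vector, the probability that all $d+k$ of these normalized regressors have inner product at most $2\varsigma$ with it, in absolute value, is at most $(\kappa\varsigma)^{d+k}$ for a constant $\kappa$.

Take a union bound over a $\varsigma/L^3$-net, which has size at most $(3L^3/\varsigma)^d$, and choose
$$\varsigma=L^{-5(1+d/k)}e^{-3L/k}.$$
With probability at least $1-2e^{-3L}$, the matrix of regressors $\hat q_t$ then has least singular value at least $a\varsigma$. Least squares, followed by passing to a nearest contraction, gives
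$$\|\hat\Delta-\Delta\|\le bL/(a\varsigma).\tag{B.4}$$

**One attempt.** An attempt at scale $b$ has three phases, and stops at time $T$.

1. Run the controller of Lemma 2.2 and probe with $\varrho=\rho$, $k=\lceil\sqrt d\rceil$ and $a=bL^2/\varsigma$. By (B.4), the error is at most $1/L\le\varepsilon_0$. All signals are at most $b\Lambda$, where
$$\Lambda=\rho^d\exp O\big(\sqrt d\log L+L/\sqrt d\big).$$
If $\rho=1$, use $k=L$ instead, so that $\Lambda=\mathrm{poly}(L)$.
2. Run the LQG controller for this estimate. After $O(L)$ steps the signals are $\lesssim b$. Then probe with $\varrho=1$, $k=L$ and $a=bT^{1/4}L^2/\varsigma$. The new error is at most $T^{-1/4}/L$.
3. Run the LQG controller for the new estimate.

Suppose $\omega\le b$ and all earlier inputs and outputs are at most $b$. By Lemma 2.1(b), the initial state of the attempt is $\lesssim b$. So both probing phases succeed with probability at least $1-e^{-L}$.

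On success, all signals are at most $\Gamma b$, where $\Gamma=\mathrm{poly}(L)(\Lambda+T^{1/4})$ satisfies $2\le\Gamma\le e^{L/10}$. Lemma 2.1(b) and (c) give, over the attempt,
$$\sum_t\|U_t-K\bar X_t\|^2\le b^2\,\mathrm{poly}(L)(\Lambda^2+\sqrt T).\tag{B.5}$$

**Restarts.** Attempt $j=0,1,\dots$ uses scale $b_j=L\Gamma^j$. If the current output and proposed input have joint norm above $b_{j+1}$, discard that input and begin attempt $j+1$ at once, with fresh probes.

Let $j_0$ be the least index with $\omega\le b_{j_0}$. Gaussian tails give $\mathbf P(j_0\ge j)\le e^{-jL}$. Let $j_*$ be the least index $j\ge j_0$ whose attempt succeeds or is never started. Then $\mathbf P(j_*\ge j)\le(j+1)e^{-jL}$.

By Lemma 2.1(b), all signals are $\lesssim b_{j_*+1}$. The event $j_*\ge1$ therefore contributes to the regret at most a constant times
$$\sum_{j\ge1}(j+1)e^{-jL}\,TL^2\Gamma^{2j+2}\lesssim1.$$
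On the event $j_*=0$, (B.5) holds with $b=L$. Lemma 2.1(a) now yields
$$\mathsf R^\star(d,T)\le\mathrm{poly}(L)(\Lambda^2+\sqrt T).$$

This settles the case $\rho_{\rm hid}<1$. Otherwise, if $\log T\le d^{5/4}$, then $\mathrm{poly}(L)\Lambda^2=\rho^{2d}e^{o(d)}$. If $\log T>d^{5/4}$, then $\log\Lambda=o(\log T)$, so $\Lambda^2\le\sqrt T$. Letting $\rho$ decrease to $\rho_+$ slowly with $d$ proves the upper bound.

Finally, Proposition 5.1 gives $\max(1,\rho_{\rm lin})\le\rho_+$. The reverse inequality follows by applying the lower bound at $T=d$ to the controllers of Lemma 2.2. ∎

## C The Volume Inequality

We prove Lemma 3.2 by constructing a sequence of seminorms in which the volume hardly decreases at any step.

Let $E_j=\{o_1,\dots,o_j\}^\perp$, of dimension $n=d-j$. Decompose a multivector as $\eta=\sum_i\eta^{(i)}$, where $\eta^{(i)}$ has exactly $i$ factors from $E_j$ and the rest from $E_j^\perp$. Define
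$$\|\eta\|_j^2=\sum_iu_i(n)|\eta^{(i)}|^2,\qquad u_i(n)=\binom ki\Big/\binom ni\ \ (i\le k),\qquad u_i(n)=0\ \ (i>k).$$
Then $\|\eta\|_j\le|\eta|$, and $\|\Xi\|_0^2\ge d^{-m}|\Xi|^2$ for large $d$.

Fix $j<s$ and condition on $\mathcal F_j$. Then $n>2k$, and $o=o_{j+1}$ is uniform on the unit sphere of $E_j$. Write $u_i=u_i(n-1)$ and $u_{-1}=n/(k+1)$. For $0\le i\le n$,
$$(n-i)u_i=n\,u_i(n)=(k+1-i)u_{i-1},\qquad u_i\le u_{i-1},\qquad u_i\le2u_i(n).\tag{C.1}$$

Let $\iota_o$ denote contraction with $o$. For any $\mathcal F_j$-measurable $\eta$, separating the terms that contain $o$ gives
$$\|\eta\|_{j+1}^2=\sum_i\Big(u_i|o\wedge\eta^{(i)}|^2+u_{i-1}|\iota_o\eta^{(i)}|^2\Big).$$
Moreover, $|o\wedge\eta^{(i)}|^2+|\iota_o\eta^{(i)}|^2=|\eta^{(i)}|^2$ and $\mathbf E|\iota_o\eta^{(i)}|^2=(i/n)|\eta^{(i)}|^2$.

Put $\Omega=\Xi\wedge(o_1+a_1)\wedge\dots\wedge(o_j+a_j)$ and $\eta=\Omega\wedge a_{j+1}$. The next product is $\Omega\wedge o+\eta$. By (C.1), the three terms in its squared seminorm behave as follows.

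- The term $\|\Omega\wedge o\|_{j+1}^2=\sum_iu_i|\Omega^{(i)}\wedge o|^2$ is a nonnegative quadratic form in $o$. Its mean is $\|\Omega\|_j^2$, and its maximum on the sphere is at most $2\|\Omega\|_j^2$.
- The term $\|\eta\|_{j+1}^2$ is a nonnegative quadratic form in $o$. Its mean is $\mu=\frac{k+1}n\sum_iu_{i-1}|\eta^{(i)}|^2$, and its maximum is at most $n\mu/k$.
- The cross term $\langle\Omega\wedge o,\eta\rangle_{j+1}=\sum_iu_i\langle\Omega^{(i)}\wedge o,\eta^{(i+1)}\rangle$ is linear in $o$. By Cauchy–Schwarz, its modulus on the sphere is at most $\|\Omega\|_j\sqrt{2n\mu/k}$.

Apply concentration on the sphere to the square roots of the two quadratic forms and to the linear form. Put $\epsilon=k^{-1/4}$. Outside an event of probability $O(e^{-c\epsilon^2k})$,
$$\|\Omega\wedge o+\eta\|_{j+1}^2\ge(1-\epsilon)\big(\|\Omega\|_j^2+\mu\big)-2\epsilon\|\Omega\|_j\sqrt\mu\ge(1-2\epsilon)\|\Omega\|_j^2.$$
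Take a union bound over $j<s$. With probability $1-O(de^{-c\sqrt k})$, the final squared volume is at least
$$(1-2\epsilon)^dd^{-m}|\Xi|^2=e^{-o(d)}|\Xi|^2.\qquad∎$$
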